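# Generic absence of a concave phase and scaling of hidden transitions in Pareto-optimal signal compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask whether the Pareto front between the entropy of a discrete readout $Z$ and its information about a finite-valued output $Y$ can become concave, so that first-order transitions stop. For every atomless signal, in any dimension, and almost every arbitrarily small perturbation of a strictly positive response, it cannot. Every change in the optimal number of readout states then forces a jump in entropy, and the front has infinitely many intrusions. For a Laplace signal and an unperturbed sigmoidal response of sensitivity $\lambda<\sqrt2$, I locate such transitions at high rate and find their size. New states appear along two arithmetic progressions in the square root of the trade-off parameter, and the $M$th is accompanied by an entropy jump of order $M^{1-2\sqrt2/\lambda}$. In this model, low sensitivity makes the transitions small but never removes them.

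---

Can a system that compresses a signal improve its readout smoothly, or must it keep passing through abrupt reorganisations? In the deterministic Information Bottleneck [1,2] this is a question of geometry. A signal $U$ is mapped to a discrete variable $Z=g(U)$ that should stay informative about an output $Y$. The best trade-off is the Pareto front [3,4]

$$I_c(H_c)=\sup_{g:\,H(g(U))\le H_c} I(g(U),Y). \tag{1}$$

A system that pays a fixed price for entropy instead minimises

$$\mathcal L_\beta=H(Z)+\beta D,\qquad D=I(U,Y)-I(Z,Y), \tag{2}$$

with information measured in nats. I call the minimisers of (2) *optimal encoders*. An *intrusion* is a maximal interval of entropies that no optimal encoder has, for any $\beta$. Over an intrusion the front lies strictly below its concave hull, and the optimal entropy jumps across it at a single value of $\beta$. This is a first-order transition.

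Tegmark and Wu [3] showed that contiguous bins suffice for binary $Y$, and computed non-concave fronts whose corners mark changes in the bin number. Berx [5] studied the response

$$w(u)=P(Y=1\mid U=u)=\frac1{1+e^{-(\kappa+\lambda u)}} \tag{3}$$

to Gaussian and shot-noise signals, and reported two regimes numerically. At high sensitivity $\lambda$ the front is broken by intrusions. At low sensitivity it appears concave and the transitions appear to stop, in analogy with the passage from discrete to analog neural coding [6].

Quantisation with squared error suggests that both behaviours might occur. A uniform source has one transition for each added level [7], while an exponential source has infinitely many levels whose spacing varies continuously [8]. Tail conditions decide whether the number of levels is finite [9], but they do not show that the entropy jumps. Leading-order high-rate theory [10] is too coarse to detect intrusions.

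In this work I show that for finite-valued outputs a concave regime can occur only for an exceptional set of responses. I then find the size of the transitions in a low-sensitivity model from Ref. [5].

Let $Y\in\{0,\dots,J\}$ with $J\ge1$. Assume that all the probabilities $\pi_y(u)=P(Y=y\mid U=u)$ are positive, and write $\ell=(\ln(\pi_y/\pi_0))_{y=1}^J$ for the log-odds. Perturb them to

$$\ell^{\epsilon}(u)=\ell(u)+\sum_j\epsilon_jf_j(u), \tag{4}$$

where the $\epsilon_j$ are independent and uniform on $[-1,1]$. The functions $f_j$ take values in $\mathbb R^J$ and satisfy $\sum_j\|f_j\|_\infty<\infty$. They must also be *complete*: an integrable $v$ with $\mathbb E[f_j\cdot v]=0$ for all $j$ vanishes almost surely.

**Theorem 1.** *Let $U$ have any atomless distribution on a standard Borel space. For almost every $\epsilon$, optimal encoders have finitely many states and are uniquely determined by their entropy, up to relabelling and null sets. Any two with different numbers of states are separated by an intrusion. The front has infinitely many intrusions and is not concave on any half-line.*

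For a scalar signal and binary output one may take $f_j=\varsigma\,2^{-j}\tanh^ju$, $j\ge0$, with $\varsigma>0$ as small as desired. The response (3) then stays analytic and increasing, and its log-odds move by at most $2\varsigma$. Such corrections are natural, since (3) is obtained in Ref. [5] by linearising a quasi-potential. The theorem applies to the Gaussian prior at every bias and sensitivity.

The proof, given in the Supplemental Material (SM), has two steps. First, a state cannot be born with infinitesimal probability, because its code length would diverge while its benefit stays bounded. Distinct optimal encoders must therefore coexist whenever the number of states changes. Second, coexisting encoders almost surely have different entropies, simultaneously for all $\beta$. This step is in the spirit of the genericity theorems of Mañé and of Bernard and Contreras for minimising measures [11].

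Theorem 1 says nothing about a particular response or about the size of the jumps. The second result addresses both. Let $\mathcal I_F=\lambda^2w(1-w)$ be the Fisher information of (3), so that $\int\sqrt{\mathcal I_F}\,du=\pi$.

**Theorem 2.** *Take the response (3) with any $\kappa$. Let the density of $U$ be positive and continuous, smooth up to a point $u_0$ from either side, with a downward jump of its derivative at $u_0$. Let it be a constant multiple of $e^{-\nu|u|}$ far out in each tail, and assume $0<\lambda<\nu$. Put*

$$a=\frac{2\nu}{\lambda},\qquad L_-=\int_{-\infty}^{u_0}\!\sqrt{\mathcal I_F}\,du,\qquad L_+=\pi-L_-,\qquad n_\pm(\beta)=L_\pm\sqrt{\frac{\beta}{12}}-\phi_a, \tag{5}$$

*where $\phi_a$ is a constant depending only on $a$, defined in the SM. Optimal encoders have $M\sim\pi\sqrt{\beta/12}$ states. For every $\eta>0$ there are $c,C>0$ such that the following hold for all large $\beta$.*

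*(i) If both $n_\pm$ are at least $\eta$ away from the integers, every optimal encoder has exactly $\lfloor n_-\rfloor+\lfloor n_+\rfloor+1$ states.*

*(ii) If $n_-$ or $n_+$ is an integer, an intrusion of width at least $cM^{1-a}$ is skipped at some $\beta'$ with $|n_\pm(\beta')-n_\pm(\beta)|\le\eta$.*

*(iii) No intrusion skipped at $\beta$ is wider than $CM^{1-a}$.*

The Laplace shot-noise prior of Ref. [5] has $\nu=\sqrt2$. For every bias and every $\lambda<\sqrt2$, its new states are thus accompanied by jumps

$$\Delta H\asymp M^{\,1-2\sqrt2/\lambda}. \tag{6}$$

The exponent is about $-1.83$ for $\lambda=1$, the value in Fig. 3(b) of that work, and about $-4.66$ for $\lambda=1/2$. Jumps that decay this quickly are easy to miss numerically.

The proof follows a mechanical picture. Measured in Fisher length, the bins form an elastic chain with spacing $\delta=\sqrt{12/\beta}$ and a stiffness proportional to the prior. The kink of the prior holds one bin in place. As $\delta$ shrinks, new bins must enter through the saturated tails, where a bin has probability of order $\delta^a$. Each entry changes the tension of the chain. This change is transmitted undiminished through order $1/\delta$ bins, which amplifies the entropy jump to $\delta^{a-1}$.

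In conclusion, a finite-valued output almost surely rules out an analog regime of optimal compression. For kinked priors with exponential tails, the transitions at low sensitivity follow a regular schedule and shrink as a power of the number of states. One case of interest is settled only in part. For a Gaussian signal with exactly linear log-odds, Lemma 2 below shows that the optimal encoder changes discontinuously infinitely often. I have not proved that the entropy also jumps in that unperturbed model.

---

# Supplemental Material

Section I collects general properties of optimal encoders, and Sec. II proves Theorem 1. Sections III–V prove Theorem 2 by analysing the bulk of the partition, its boundary layers, and the coupling between them. The letters $c,C$ denote positive constants whose values may change.

## I. Optimal encoders and intrusions

Give $\epsilon\in[-1,1]^{\mathbb N}$ the product topology. The ratios $\pi_y^\epsilon/\pi_y$ are bounded above and below, and are continuous in $\epsilon$ uniformly in $u$. It is convenient to admit randomised encoders $r_z(u)=P(Z=z\mid U=u)$ with countably many states. State $z$ has mass $m_z>0$ and centroid $\theta_z=P(Y=\cdot\mid Z=z)$.

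Part (b) of the next lemma contains the assignment rule of Ref. [12]. Part (c) adapts the finiteness argument of Ref. [9].

**Lemma 1.** *(a) Let $(\beta_i,\epsilon_i)\to(\beta,\epsilon)$, and take encoders whose costs exceed the minimum by $o(1)$. After relabelling, a subsequence converges weakly to an optimal encoder, and $H$ and $D$ converge. In particular, optimal encoders exist.*

*(b) An optimal encoder is deterministic and has distinct centroids. It sends almost every $u$ to a state minimising*

$$\beta D_{KL}(\pi(u)\Vert\theta_z)-\ln m_z. \tag{S1}$$

*(c) For bounded $\beta$, all masses and centroid coordinates of optimal encoders are bounded below by a positive constant, uniformly in $\epsilon$.*

*Proof.* (a) Comparison with the one-state encoder gives $H\le\beta\ln(J+1)+o(1)$. Sort the states by decreasing mass. Then $m_z\le1/z$, so $\sum_{z>N}m_z\le H/\ln N$. Extract weak-$*$ limits in $L^\infty$ of all the $r_z$. By the tail bound, the limit is an encoder and $H(Y|Z)$ converges. The entropy is lower semicontinuous by Fatou's lemma. The minimum cost is upper semicontinuous in the parameters, as an infimum of continuous functions. Hence the limit is optimal and $H$ converges.

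(b) The cost is concave in $(r_z)$, and strictly so in any direction that changes the masses. If two states shared a set of positive probability, weight could be shifted either way, which is impossible at a minimum. Merging two states with the same centroid lowers $H$ and preserves $D$. Finally, the cost is the expectation of (S1). If the rule failed, reassignment would lower this expectation, and updating masses and centroids could only lower it further.

(c) The heaviest state has mass at least $e^{-H}\ge(J+1)^{-\beta}$. Since each $\pi_y$ is positive, a lower bound on the mass of a set gives a lower bound on every coordinate of its centroid. The score (S1) of the heaviest state is therefore at most $C$ for every $u$. By (b), every state has $-\ln m_z\le C$, and the bound on its centroid follows in turn. ∎

By (c), a limit of optimal encoders as in (a) preserves the number of states. Let $\mathcal A$ be the set of entropies of optimal encoders. It contains $0$, because one state is optimal for $\beta\le1$, and uniquely so for $\beta<1$.

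**Lemma 2.** *Suppose that $\pi(U)$ is atomless. Then $\mathcal A$ is closed and unbounded. Both ends of an intrusion are attained at a common $\beta$, and between them the front lies strictly below its chord. There are arbitrarily large $\beta$ at which optimal encoders with different numbers of states coexist.*

*Proof.* The two optimality inequalities for $\beta<\beta'$ give $D\ge D'$ and $H\le H'$. Fine partitions of the simplex have arbitrarily small loss, so $D\to0$ as $\beta\to\infty$. If $H$ stayed bounded, the compactness argument above would give a countable encoder with $D=0$. Then $\pi(U)=\theta_Z$ would be discrete. Thus $H\to\infty$, and Lemma 1(a) shows that $\mathcal A$ is closed.

Given an intrusion $(H_1,H_2)$, take the largest $\beta$ having an optimal encoder with $H\le H_1$. Monotonicity and Lemma 1(a) show that both $H_1$ and $H_2$ are attained there. If the front reached the chord at $H_c\in(H_1,H_2)$, there would be a minimising sequence for this $\beta$ with $H\to H_c$. That would put $H_c$ in $\mathcal A$.

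For each $M$, the values of $\beta$ admitting an optimal $M$-state encoder form a closed set. It is bounded because $H\le\ln M$. These sets form a locally finite cover, so they cannot be disjoint on a half-line. ∎

## II. Proof that coexistence generically forces a jump

Let $F=\min[H(Z)+\beta H(Y|Z)]$, which has the same minimisers as (2). Fix $j$ and all coordinates of $\epsilon$ except $t=\epsilon_j$. Restrict $\beta$ to a bounded interval $[1,\bar\beta]$.

Take an optimal encoder at $(\beta,t)$ and freeze both its partition and its centroids. The function

$$(\beta',t')\longmapsto H(Z)-\beta'\,\mathbb E\sum_y\pi^{t'}_y(U)\ln\theta_{Z,y}$$

lies above $F$ and touches it at $(\beta,t)$. Its second derivatives are uniformly bounded by Lemma 1(c). Consequently

$$F(\beta+\Delta\beta,t+\Delta t)\le F(\beta,t)+h\,\Delta\beta+g_j\,\Delta t+C(\Delta\beta^2+\Delta t^2), \tag{S2}$$

where

$$h=H(Y|Z),\qquad g_j=-\beta\,\mathbb E\big[f_j(U)\cdot\Sigma(U)\,\hat\ell_Z\big].$$

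Here $\hat\ell_z$ is the vector of log-odds of $\theta_z$. The matrix $\Sigma=\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}$ is restricted to $y=1,\dots,J$, and is positive definite.

Fix rationals $r$ and $\eta>0$, and restrict $t$ to an interval of length $\eta/2C$. Call a triple $(\beta,t,h)$ *bad* if two optimal encoders at $(\beta,t)$ both have conditional entropy $h$, one with $g_j\le r-\eta$ and the other with $g_j\ge r+\eta$. At a bad triple, (S2) holds with $g_j\Delta t$ replaced by $r\Delta t-\eta|\Delta t|$.

Apply this in both directions between two bad triples and add. Since $2C\Delta t^2\le\eta|\Delta t|$,

$$\eta|\Delta t|\le\Delta\beta\,(2C\Delta\beta-\Delta h)\le\tfrac14(\Delta\tau)^2,\qquad \tau=(1+2C)\beta-h. \tag{S3}$$

The variable $\tau$ has bounded range. Divide that range into $N$ equal parts. By (S3), the bad values of $t$ are covered by $N$ intervals of length $O(N^{-2})$, so they form a null set.

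By Lemma 1, the set of $\epsilon$ admitting a bad triple for given $j,r,\eta,\bar\beta$ is closed, so Fubini's theorem applies. Take the countable union over these choices. For almost every $\epsilon$ and every $\beta$, two optimal encoders with the same $h$ then have the same $g_j$ for all $j$. Completeness gives $\hat\ell_Z=\hat\ell_{Z'}$ almost surely. As centroids are distinct, the encoders coincide.

Two optimal encoders with the same entropy have the same loss, and so are optimal for the same values of $\beta$. Hence each entropy in $\mathcal A$ belongs to exactly one optimal encoder.

Next, $\pi^\epsilon(U)$ is almost surely atomless. The sequence $(f_j(U))_j$ has no atom, since a nonzero mean-zero function supported on such an atom would violate completeness. For almost every pair $(u,u')$, some $f_j$ therefore separates $u$ from $u'$. The event $\ell^\epsilon(u)=\ell^\epsilon(u')$ then has probability zero, and Fubini's theorem gives the claim.

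Lemma 2 now applies. By uniqueness and Lemma 1, the number of states is a continuous integer-valued function on $\mathcal A$. It is thus constant on every interval contained in $\mathcal A$. It also tends to infinity, because $M\ge e^H$. So there are intrusions at arbitrarily large entropy, and the front lies below its chord on each. This proves Theorem 1. ∎

## III. Structure of optimal partitions at large bin number

Assume from now on the hypotheses of Theorem 2, so that $a>2$. Use the coordinate $s=2\arcsin\sqrt w\in(0,\pi)$, for which $ds=\sqrt{\mathcal I_F}\,du$. The signal has a density $p(s)$ with a kink at $s_0=L_-$, of strength $\gamma=p'(s_0-)-p'(s_0+)>0$.

Near $0$ the density is proportional to $\tan^a(s/2)/\sin s$, which is $s^{a-1}$ times a smooth positive function. The same holds at $\pi$. I state estimates to the left of $s_0$, and those to the right follow by reflection.

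The scores (S1) differ by affine functions of $w$, so an optimal encoder is a finite partition into intervals, or bins. Let $d(s,t)$ be the Kullback–Leibler divergence between the outputs at $s$ and $t$. Comparison with the Bhattacharyya and $\chi^2$ divergences gives

$$\tfrac14(s-t)^2\le d(s,t)\le(s-t)^2\big(1+|s-t|/\sin t\big)^2. \tag{S4}$$

Write $\beta=12/\delta^2$. Consider a bin $I$ with midpoint $s$, width $\Delta=\delta x=\delta(1+y)$, mass $m$ and loss $D_I$. Define its excess cost

$$e=\beta D_I-m\ln m+\int_Ip\,\big(\ln(\delta p)-\tfrac12\big)=m\Big[\psi(x)+\frac{x^2}2(V-1)+K\Big], \tag{S5}$$

where

$$\psi(x)=\frac{x^2-1}2-\ln x,\qquad V=\frac{24D_I}{m\Delta^2},\qquad K=\int_I\frac pm\ln\frac{p\Delta}m.$$

The added integral is additive over bins, so optimal partitions minimise $\sum e$.

*Bins that avoid the kink.* Substitute $s+\Delta v$, $|v|\le\frac12$, in the integrals. The ratio $d(s,t)/(s-t)^2$ is smooth and equals $\frac12$ on the diagonal. Hence $m/(\Delta p(s))-1$, $V-1$ and $K$ are smooth in $(s,\Delta)$ and vanish at $\Delta=0$. They are even in $\Delta$, since $\pm\Delta$ describe the same bin. Measuring lengths in units of $s$ makes these statements uniform as $s\to0$. Thus, for $s\asymp k\delta$, $k\ge k_0$ and $c\le x\le C$,

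$$e=\delta\,p(s)\,[x\psi(x)+R], \tag{S6}$$

where $R$ and its derivatives under $s\partial_s$ and $\partial_x$ are $O(k^{-2})$. Here $x\psi(x)\asymp y^2$ and $x\psi(x)=y^2+O(y^3)$.

Define the *tension* $T=\partial_\Delta e$. Then

$$T=p\,[2y+O(y^2+k^{-2})],\qquad \partial_se=O\big(p\,(y^2+k^{-2})/k\big). \tag{S7}$$

Stationarity of the edge between consecutive bins reads

$$T_{k+1}-T_k=\tfrac12(\partial_se_k+\partial_se_{k+1}). \tag{S8}$$

*The central bin.* This is the bin containing $s_0$, at relative position $q\in[0,1]$. All its quantities are smooth in $(q,\Delta)$, and $K=O(\Delta^2)$. To first order in $\Delta$ only the kink contributes to $V$:

$$V-1=-\frac{12\gamma\Delta}{p(s_0)}\int_q^1\big(v^2-v+\tfrac16\big)(v-q)\,dv+O(\Delta^2).$$

The integral equals $q^2(1-q)^2/12$. Therefore, with $R_0$ smooth,

$$e=m\psi(x)-\tfrac12\gamma\,x^2\Delta^2q^2(1-q)^2+\Delta^3R_0(q,\Delta,x). \tag{S9}$$

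Fix an exponent $\zeta$ with $1<\zeta<\min(2,a-1)$.

**Lemma 3.** *As $\delta\to0$, uniformly over optimal partitions:*

*(a) every bin has $c\le x\le C$;*

*(b) the $k$th bin from an end, before the central bin, has $|y_k|\le Ck^{-\zeta}$, and the central bin has $y=O(\sqrt\delta)$;*

*(c) $q\to\frac12$.*

*Proof.* (a) Since $p\asymp\sin^{a-1}s$, a subinterval of relative length $t$ carries between $ct^a$ and $Ct$ of the mass of any interval. The measure $dw=\frac12\sin s\,ds$ has the same property. The centroid of any interval $I$ is therefore at least $c|I|$ from both its ends.

By (S4), halving a bin lowers the loss by at least $cm\Delta^2$. It raises the entropy by at most $m\ln2$. Hence $\Delta\le C\delta$.

Given a bin $I$, let $\tilde I$ be the union of the bins meeting its $\delta$-neighbourhood, and let $\tilde m$ be its mass. Merging these bins cannot help. By (S4), their masses thus satisfy

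$$\sum m_i\ln(\tilde m/m_i)\le\beta D_{\tilde I}\le C\tilde m.$$

One of them has mass at least $c\tilde m$, and so has width at least $c\delta$. Its centroid is at least $c\delta$ from $0$ and $\pi$. By (S4), its score (S1) is at most $C-\ln\tilde m$ throughout $\tilde I$. The assignment rule gives $m_I\ge c\tilde m$, and hence $|I|\ge c\delta$.

(b) Take a block of order $k$ consecutive bins at distance of order $k\delta$ from the nearer end. Replace it by equal bins with $y=O(1/k)$. Optimality and (S6) give

$$\sum_{\rm block}y^2\le C/k.$$

This also holds for a block containing the central bin, whose extra term in (S9) is $O(\delta^2)$. In particular $y_k=O(k^{-1/2})$, and the central bin has $y=O(\sqrt\delta)$.

By (S7) and (S8), the tension changes by $O(\delta^{a-1}k^{a-3})$ across such a block on one side of the kink. Sum over dyadic blocks, starting from $T_{k_0}=O(\delta^{a-1})$. This gives $T_k=O(\delta^{a-1}k^{a-1-\zeta})$, and (S7) gives the claim.

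(c) Choose a smooth $v$ with compact support in $(0,\pi)$, equal to $1$ near $s_0$. Since $a>2$, the integral $\int pv'^2$ can be made arbitrarily small. Move each edge $b$ to $b+t\delta v(b)$, with $|t|\le1$ chosen to centre the central bin on $s_0$. By (b), (S6) and (S9), the cost changes by

$$\delta^2\Big[t^2\!\int pv'^2-\frac\gamma2\Big(\frac1{16}-q^2(1-q)^2\Big)+o(1)\Big].$$

This must be nonnegative, which forces $q\to\frac12$. ∎

The next lemma shows how a difference in tension is transmitted. Consider two stationary chains of bins avoiding the kink, indexed by $k_0\le k\le N$. Suppose both have midpoints $k\delta+O(\delta)$ and $y_k=O(1/k)$. Let $\xi_k,\omega_k,\Theta_k,G_k$ be the differences, second chain minus first, of $s,\Delta,T,\partial_se$ respectively. Let $p_k$ be the density at the $k$th midpoint of the first chain, and set

$$X_k=\frac{p_k\xi_k}{k\delta},\qquad z_k=|\Theta_k|+|X_k|.$$

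By (S6), $e_{\Delta\Delta}=(p_k/\delta)(2+O(1/k))$, $e_{s\Delta}=O(p_k/\delta k^2)$ and $e_{ss}=O(p_k/\delta k^3)$. The mean value theorem and (S8) give

$$\begin{aligned}\omega_k&=\frac{\delta}{2p_k}\big[\Theta_k+O(z_k/k)\big],&\xi_{k+1}-\xi_k&=\tfrac12(\omega_k+\omega_{k+1}),\\ G_k&=O(z_k/k^2),&\Theta_{k+1}-\Theta_k&=\tfrac12(G_k+G_{k+1}).\end{aligned} \tag{S10}$$

**Lemma 4.** *If $k_0$ is a large enough constant, then $z_k\le Cz_N$ and*

$$\Theta_k=\Theta_N+O(z_N/k),\qquad X_k=-S_k\Theta_N+O\big(z_N/k+z_N(k/N)^{a-2}\big). \tag{S11}$$

*Here $S_k=(p_k/2k)\sum_{j=k}^N1/p_j$ is bounded above, and is bounded below by a positive constant for $k\le N/2$.*

*Proof.* The bounds on $S_k$ follow from $p_j\asymp(j\delta)^{a-1}$ and $a>2$. Let $z^*=\max_kz_k$. Summing (S10) from $N$ down to $k$ gives (S11) with the errors $z_N/k$ replaced by $z^*/k$. Hence $z^*\le Cz_N+Cz^*/k_0$. For large $k_0$ the last term can be absorbed. ∎

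## IV. The boundary layer in a saturated tail

Measure $s$ in units of $\delta$ near $0$. The cost $e/\delta^a$ converges, up to a constant factor, to the cost (S5) on the half-line with

$$\delta=1,\qquad p=s^{a-1},\qquad d(s,t)=\tfrac14\big[s^2\ln(s^2/t^2)-s^2+t^2\big].$$

A *ground state* is a sequence $0=b_0<b_1<\cdots\to\infty$ such that each initial segment is optimal among finite interval partitions of $[0,b_N]$.

The assignment rule holds on such a segment, because reassignment again produces intervals. The proofs of Lemmas 3(a), 3(b) and 4 therefore apply, with uniform constants. It follows that the set $\mathcal G$ of ground states is compact under coordinatewise convergence. Moreover the *phase*

$$\phi(b)=\lim_{k\to\infty}(b_k-k)=\sum_ky_k$$

is continuous on $\mathcal G$. As $\delta\to0$, the rescaled edges of optimal partitions converge along subsequences to ground states.

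Change variable to $W=3s^2$ and put $\alpha=a/2>1$. Up to a constant factor and terms additive over bins, a bin $[A,B]$ costs

$$E(A,B)=\int_A^B\mathsf d(W,\theta)\,W^{\alpha-1}dW-m\ln m,\qquad\mathsf d(W,\theta)=W\ln\frac W\theta-W+\theta,$$

where $m$ and $\theta$ are its mass and mean under $W^{\alpha-1}dW$. Let $\Psi_A=\mathsf d(A,\theta)-\ln m$, and define $\Psi_B$ likewise. Direct differentiation gives

$$\begin{aligned}\partial_AE&=-A^{\alpha-1}(\Psi_A-1),&\partial_B\Psi_A&=B^{\alpha-1}(\chi-1)/m,\\ \partial_BE&=B^{\alpha-1}(\Psi_B-1),&\partial_A\Psi_B&=-A^{\alpha-1}(\chi-1)/m,\end{aligned} \tag{S12}$$

with

$$\chi=(B-\theta)(1-A/\theta)=(B/\theta-1)(\theta-A).$$

By scaling, $\theta/A$ and $B/\theta$ are increasing functions of $B/A$. The two expressions for $\chi$ then show that it increases when the bin is enlarged at either end.

**Lemma 5.** *In a ground state, every bin but the first has $\chi>1$.*

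*Proof.* Suppose that a bin $[A,B]$ with $A>0$ has $\chi\le1$. The preceding bins have total mass $m_0=A^\alpha/\alpha$. Write their total divergence as $m_0\bar D$, and write $-\sum m_i\ln m_i=m_0\bar H$, so that $\bar H\ge-\ln m_0$. Put

$$\Gamma=(1+1/\alpha)\bar D,\qquad r=m/m_0,\qquad\rho=\theta/A-1,\qquad d_A=\mathsf d(A,\theta).$$

Dilate all the preceding bins by a factor $t\le B/A$. The cost of $[0,B]$ becomes

$$m_0t^\alpha(t\bar D+\bar H-\alpha\ln t)+E(tA,B),$$

and must be minimal at $t=1$. Its derivative is

$$\alpha m_0t^{\alpha-1}\big[t\Gamma+\bar H-\alpha\ln t-\Psi_A(tA,B)\big].$$

The bracket vanishes at $t=1$, so

$$\Gamma=d_A-\ln m-\bar H\le d_A+\ln(1/r). \tag{S13}$$

Its derivative there is nonnegative. Scaling gives $A\partial_A\Psi_A+B\partial_B\Psi_A=d_A-\alpha$, so this condition reads $\Gamma\ge d_A-B\partial_B\Psi_A$. Since $\chi\le1$, it follows that $\Gamma\ge d_A$, and hence $r\le1$.

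Now take $t=B/A$, which deletes the bin. Here $t^\alpha=1+r$ and $t^{\alpha+1}-1=r(1+1/\alpha)(1+\rho)$. Compare with $t=1$, divide by $m$, and drop the nonnegative divergence of the deleted bin. The result is $\Gamma\rho+d_A\ge(1+1/r)\ln(1+r)$. With (S13),

$$(1+\rho)d_A+\rho\ln\frac1r\ \ge\ \Big(1+\frac1r\Big)\ln(1+r)\ \ge\ 1+\frac r2-\frac{r^2}6. \tag{S14}$$

On the bin, $W/A=(1+rv)^{1/\alpha}$ with $v$ uniform on $[0,1]$. Thus $\rho\le r/2$ and $1+\rho\le(1+r)^{1/\alpha}$. The slope of this function of $v$ varies by a factor $(1+r)^{1-1/\alpha}$, which therefore bounds $\mu=(\theta-A)/(B-\theta)$. So $\mu(1+\rho)\le1+r$. Moreover

$$d_A=\chi\mu\,\frac{(1+\rho)(\rho-\ln(1+\rho))}{\rho^2}\le\mu\Big(\frac12+\frac\rho6\Big),$$

and $r\ln(1/r)\le(1-r^2)/2$. The left side of (S14) is therefore at most

$$(1+r)\Big(\frac12+\frac r{12}\Big)+\frac{1-r^2}4=\frac34+\frac{7r}{12}-\frac{r^2}6.$$

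For $r\le1$ this contradicts (S14). ∎

Lemma 5 is the twist condition needed for the non-crossing argument of Aubry and Le Daeron [13].

**Lemma 6.** *A ground state is determined by $b_1$. If $b_1<b_1'$, then $b_k<b_k'<b_{k+1}$ for all $k\ge1$. In particular, $\phi(b)\le\phi(b')\le\phi(b)+1$.*

*Proof.* Suppose two ground states share a positive edge. Their initial segments up to that edge have equal cost and can be exchanged. Stationarity then makes the four adjacent values of $\Psi$ at that edge equal. By (S12), Lemma 5 and the monotonicity of $\chi$, the adjacent bins coincide. By induction, so do the ground states.

Suppose next that a bin $[A',B']$ of one lies strictly inside a bin $[A,B]$ of the other. Then $\partial_A\partial_BE<0$ on $(A,A')\times(B',B)$, so

$$E(A,B')+E(A',B)<E(A,B)+E(A',B').$$

Exchanging the two right endpoints would lower the combined cost of the two initial segments, which is impossible. Interlacing follows by induction on $k$. ∎

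**Lemma 7.** *Only finitely many ground states have any given phase.*

*Proof.* Suppose a level set of $\phi$ is infinite. Its non-isolated points form a nonempty compact set. Let $b^*$ be the one with the largest first edge $t^*$. I construct a continuum of ground states through $b^*$ with the same phase.

*Continuation.* By Lemma 5 and the implicit function theorem, stationarity determines any fixed number $N$ of edges as holomorphic functions of $t=b_1$ near $t^*$. In the present problem, the remainder $R$ in (S6) is holomorphic in $(x,1/s)$ near $(1,0)$. For large $k$, Eq. (S8) thus has a unique small root $y_{k+1}$, also for complex data.

As long as $|y_j|\le1/j$ and the midpoints are $j+O(1)$, Eqs. (S7) and (S8) give

$$|T_{k+1}|\le|T_N|+C\sum_{j=N}^{k+1}j^{a-4}\le Ck^{a-1-\zeta}.$$

Hence $|y_{k+1}|\le Ck^{-\zeta}$. For large $N$ and $t$ close to $t^*$ this closes the induction. It yields stationary sequences $b(t)$ for which $b_k(t)-k$ converges uniformly to a holomorphic function $\phi(t)$.

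Ground states near $b^*$ belong to this family, by uniqueness of the roots. Since $b^*$ is not isolated in its level set, $\phi(t)$ is constant. In particular $\partial_tb_k\to0$ locally uniformly.

*Decay.* For real $t$, apply (S10) to $b^*$ and $b(t)$. Here $\xi_k\to0$ and $z_k=O(k^{a-1-\zeta})$. Suppose $z_k=O(k^r)$ with $0\le r<a-2$. Summing the equation for $\Theta$ upwards, and that for $\xi$ from infinity, improves this to $z_k=O(1+k^{r-1/2})$. After finitely many steps $z_k$ is bounded, uniformly in $t$. Thus

$$\omega_k=O(k^{1-a}),\qquad\xi_k=O(k^{2-a}).$$

*Optimality.* Let $\mathcal E_k(t)$ be the cost of the $k$th bin of $b(t)$ minus its first-order Taylor expansion about $b^*$. Then

$$|\mathcal E_k|\le Cp_k(\omega_k^2+\xi_k^2/k^2)=O(k^{1-a}),$$

which is summable. Stationarity of both sequences gives

$$\partial_t\sum_{k\le N}\mathcal E_k=(\Theta_N+\tfrac12G_N)\,\partial_tb_N\longrightarrow0.$$

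Hence $\sum_k\mathcal E_k(t)=0$.

Cut off $b(t)-b^*$ linearly between the indices $N$ and $2N$. The same decay bounds hold for the truncated difference, and the first-order terms cancel by stationarity of $b^*$. The resulting partition of $[0,b^*_{2N}]$ therefore costs only $o(1)$ more than $b^*$. If an initial segment of $b(t)$ could be improved, then for large $N$ so could one of $b^*$.

So $b(t)\in\mathcal G$ for all real $t$ near $t^*$, with constant phase. This contradicts the choice of $t^*$. ∎

## V. Derivation of the state count and the entropy jumps

Let $\phi_0=\min_{\mathcal G}\phi$, and define $\phi_a=\phi_0+\frac12$. Order $\mathcal G$ by the first edge, and order $\mathbb Z\times\mathcal G$ lexicographically. By Lemmas 6 and 7, the function

$$\Phi(j,b)=j+\phi(b)-\phi_0\in[j,j+1]$$

is continuous and nondecreasing, and has finite level sets.

*Proof of (i).* Let an optimal partition have $M_\pm$ bins on the two sides of the central bin. Along a subsequence, its rescaled boundary layers converge to ground states $b^\pm$. Adding the widths on each side and using Lemma 3 gives

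$$\frac{L_\pm}\delta=M_\pm+\phi(b^\pm)+\frac12+o(1),\qquad\text{that is,}\qquad n_\pm=\Phi(M_\pm,b^\pm)+o(1). \tag{S15}$$

Thus $M_\pm-o(1)\le n_\pm\le M_\pm+1+o(1)$. Since $M=M_-+M_++1$, this proves (i) and $M\sim\pi/\delta$. ∎

I call $(M_\pm,b^\pm)$ the *boundary states* of the partition.

**Lemma 8.** *Two partitions optimal at the same $\beta$ have $|H'-H|\le C\delta^{a-1}$. Suppose that, along a sequence $\delta\to0$, their boundary states converge after common shifts of the integers. If the primed limit is at least the unprimed one on both sides, and strictly greater on at least one, then*

$$\liminf\,\delta^{1-a}(H'-H)>0.$$

*Proof.* Pair the bins of the two partitions by their rank counted from the central bin. By Lemma 3(b), paired midpoints differ by $O(\delta)$. Lemma 4 thus applies on each side, with $N=M_\pm$. Let $\Theta_\pm$ and $z_\pm$ be the values of $\Theta_N$ and $z_N$ next to the central bin. Put $\bar\Theta=|\Theta_-|+|\Theta_+|$.

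*The kink pins the chain.* Use the index $0$ for the central bin. By (S9) and Lemma 3, its second derivatives are $e_{ss}=\gamma/2+o(1)$, $e_{s\Delta}=O(1)$ and $e_{\Delta\Delta}=(2p(s_0)+o(1))/\delta$. Therefore

$$|\xi_0|+|\omega_0|/\delta\le C(|\Theta_0|+|G_0|).$$

Stationarity of its two edges gives

$$|\Theta_0|+|G_0|\le C\bar\Theta+C\delta^2(z_-+z_+),$$

and (S10) gives $z_\pm\le C(|\Theta_\pm|+|\xi_0|+|\omega_0|)$. Together these imply

$$z_-+z_++|\xi_0|+|\omega_0|/\delta\le C\bar\Theta. \tag{S16}$$

*Size of the tension.* At a fixed index $k$ one has $X_k=O_k(\delta^{a-1})$. Inserting this and (S16) into (S11) on both sides yields

$$\bar\Theta\le C_k\delta^{a-1}+(C/k+o(1))\,\bar\Theta.$$

Choosing $k$ large shows that $\bar\Theta=O(\delta^{a-1})$.

*The entropy difference.* Write $\beta D-\frac12=\sum f$, where each bin contributes $f=m(x^2V-1)/2$. Away from the kink, $\partial_\Delta f=p_k(1+O(1/k))$ and $\partial_sf=O(p_k/k^2)$. By (S10) and (S11), the $k$th pair of bins contributes

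$$\tfrac12\delta\,\Theta_\pm+O(\delta\bar\Theta/k)$$

to $\beta(D'-D)$. The central bin has $\partial_\Delta f=O(1)$ and $\partial_sf=O(\delta)$, so it contributes $O(\delta\bar\Theta)$. The boundedly many outermost bins have total mass $O(\delta^a)$ and contribute $O(\delta^a)$. Since the two costs are equal,

$$H'-H=-\beta(D'-D)=-\tfrac12\big(L_-\Theta_-+L_+\Theta_+\big)+O\big(\delta^a\ln(1/\delta)\big). \tag{S17}$$

This proves the upper bound.

*The sign.* Pass to a subsequence on which $\delta^{1-a}\Theta_\pm$ converge, and consider one side. By (S11), the two limiting ground states satisfy

$$\Theta_k=\tau+O(1/k),\qquad X_k=-S_k\tau+O(1/k),$$

where $\tau$ is a positive multiple of the corresponding limit.

By (S15), the two boundary states lie in one level set of $\Phi$. If they are equal, then $\tau=0$. If the primed one is greater, Lemma 6 gives $\xi_k>0$ for all paired bins, whether the two integers are equal or differ by one. Hence $\tau\le0$. If $\tau$ were zero, then $z_N\to0$, and Lemma 4 would give $z_k=0$ for all $k\ge k_0$. This contradicts $\xi_k>0$. So $\tau<0$, and (S17) proves the lower bound. ∎

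*Proof of (iii).* The ends of an intrusion are attained at a common $\beta$, by Lemma 2. The claim is then the upper bound of Lemma 8. ∎

*Proof of (ii).* By symmetry, consider $n_-$. It suffices to show that every sequence $\beta_i\to\infty$ with integer $n_-(\beta_i)$ has a subsequence along which (ii) holds for some $c>0$.

Subtract $\lfloor n_\pm(\beta_i)\rfloor$ from both $n_\pm$ and $M_\pm$. Along a subsequence, the shifted values $n_\pm(\beta_i)$ converge to $0$ and to some $n_*$. The level sets $\mathcal F_-=\Phi^{-1}(0)$ and $\mathcal F_+=\Phi^{-1}(n_*)$ are finite.

Now vary $\beta$ so that $n_-=t$. By (S15), limiting boundary states have $\Phi=t$ on the left and $\Phi=n_*+tL_+/L_-$ on the right. As $t\uparrow0$, monotonicity forces them to approach the least elements of $\mathcal F_-$ and $\mathcal F_+$. In particular, the least element of $\mathcal F_-$ has integer $-1$. For $t>0$ the left integer is at least $0$.

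A diagonal argument therefore gives $t_i\downarrow0$ with the following properties. For $|t|\le t_i$, the bin counts and rescaled first edges of every optimal partition lie within $o(1)$ of a point of the finite set $\mathcal F_-\times\mathcal F_+$. Call the partition *low* if that point is the pair of least elements. At $t=-t_i$ all optimal partitions are low, and at $t=t_i$ none is.

By Lemma 1, the values of $t$ admitting a low optimal partition form a closed set. So do the values admitting one that is not low. These two nonempty sets cover $[-t_i,t_i]$, so they meet at some $\beta_i'$.

At $\beta_i'$, let $H$ be the largest entropy of a low optimal partition, and let $H'$ be the smallest entropy of any other optimal partition. Along a further subsequence, Lemma 8 gives $H'-H\ge c\delta^{a-1}$. No encoder optimal at $\beta_i'$ has entropy in $(H,H')$. By monotonicity, neither does an encoder optimal at any other $\beta$. This interval is thus an intrusion of width at least $cM^{1-a}$, which completes the proof of Theorem 2. ∎
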